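\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\begin{center}
{\Large \bf Primal-Dual Methods for Optimization Problems\\[5pt]
with Arbitrarily Changing Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\hrule
\vspace{10pt}

{\bf Abstract:} We consider convex optimization problems with linear equations of which only a changing part is accessible at each iteration. We construct a deterministic primal-dual method that converges whenever the equations occurring infinitely often imply all the others. The method stores a fixed number of vectors and needs no information about redundancy or waiting times. Its objective and feasibility errors are $o(1/N)$, where $N$ counts the disjoint time intervals whose equations imply the whole system. We also find a necessary and sufficient condition for convergence of Konnov's primal-dual method, and we give a decentralized form of the new method.

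{\bf Key words:} Convex optimization, changing constraints, primal-dual method, arbitrary switching, rate of convergence, multi-agent optimization.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} 65K05, 90C06, 90C25, 68W15, 93A14

\section{Introduction}

Many applications lead to the minimization of a convex function over a convex set under a system of linear equations. Often this system is redundant and is never available as a whole, so that iteration $k$ can use only a subsystem with an index set $I_k$. For example, in a network of agents each equation corresponds to a link, which may be silent for a long time or disappear forever. An index set is called basic if its equations imply all the others.

Konnov \cite{Kon} proposed a primal-dual method for this situation. His main result \cite[Theorems 1 and 2]{Kon} requires a saddle point common to all the current problems. It states that if all the sets $I_k$ contain one fixed basic set, then the limit points of the iterates are saddle points of the initial problem. If this basic set itself occurs infinitely often, the whole sequence converges. No rate is given.

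Other approaches restrict either the switching or the objective. The block-iterative methods of \cite{CE} need every block within each time interval of a fixed length. For networks, uniform connectivity is assumed in \cite{AH}. The optimal communication bound $O(1/\epsilon)$ of \cite{KBGF} concerns Lipschitz functions and graphs that are connected at every step. Wu and Lu \cite{WL} only require that the links occurring infinitely often form a connected graph, but their functions are strongly convex, and their rates need bounded connectivity intervals.

In this paper we assume only that the indices occurring infinitely often form a basic set. No single $I_k$ has to be basic, no constraint has to be permanent, and the waiting times may be unbounded. First we determine exactly when Konnov's method converges (Theorem \ref{t1}). Our main result is Theorem \ref{t2}. It gives a method, with the same order of work per iteration and of storage, that converges under the above assumption with rate $o(1/N)$. The matrix is arbitrary, and neither smoothness nor strong convexity is required. Finally, we specialize the method to multi-agent problems.

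\section{The problem with changing constraints and auxiliary properties}

Let $\mathbb{E}=\mathbb{R}^d$. We consider the problem
\begin{equation}\label{P}
\min\{f(x) \mid x\in X,\ Ax=b\}
\end{equation}
with optimal value $f^*$ and solution set $D^*$. The matrix $A\neq 0$ has $\nu$ rows, and the system is divided into blocks $A_ix=b_i$, $i\in L=\{1,\dots,l\}$. For $I\subseteq L$ let $A_Ix=b_I$ be the corresponding subsystem, and put
$$
F_I=\{x \mid A_Ix=b_I\},\quad R_I={\rm range}\,A_I^\top,\quad
Y_I=\{y\in\mathbb{R}^\nu \mid y_i=0,\ i\notin I\}.
$$
We write $F=F_L$ and $R=R_L$. Let $\varphi$ be equal to $f$ on $X$ and to $+\infty$ elsewhere. The saddle points of $f(x)+\langle y,Ax-b\rangle$ on $X\times Y_I$ form the set
\begin{equation}\label{W}
W_I^*=\{(x,y)\in F_I\times Y_I \mid -A^\top y\in\partial\varphi(x)\},
\end{equation}
and we write $W^*=W^*_L=D^*\times Y^*$.

At iteration $k=1,2,\dots$ only the {\em active} equations $A_{I_k}x=b_{I_k}$ are accessible. Let $I_\infty$ be the set of indices that belong to infinitely many $I_k$. As in \cite{Kon}, a set $I$ is {\em basic} if $F_I=F$. For a consistent system this is equivalent to $R_I=R$. Our assumptions are the following.
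\begin{enumerate}
\item[{\bf (A1)}] The set $X$ is closed and convex, and $f:\mathbb{E}\to\mathbb{R}$ is convex.
\item[{\bf (A2)}] The set $W^*$ is nonempty.
\item[{\bf (A3)}] The set $I_\infty$ is basic.
\end{enumerate}
Assumption (A2) is also used in \cite{Kon}, where it is inferred from $D^*\ne\varnothing$. That inference needs a constraint qualification such as $F\cap{\rm ri}\,X\neq\varnothing$, so we state (A2) explicitly.

Assumption (A3) cannot be weakened for a method that is to work from every starting time. Indeed, if it fails, there is $v\in\ker A_{I_\infty}\setminus\ker A$. Take $X=\mathbb{E}$ and $f=0$. The problems with right-hand sides $b$ and $b+Av$ have disjoint feasible sets, but they supply identical data at all late iterations.

An interval of iteration numbers is called a {\em window} if the union of its sets $I_k$ is basic. We denote by $N(k)$ the largest number of pairwise disjoint windows in $\{1,\dots,k\}$. Thus (A3) means that $N(k)\to\infty$. If every interval of length $B$ is a window, then $N(k)\geq\lfloor k/B\rfloor$.

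Let $\pi_U$ denote the projection onto $U$, and put $r(x)=x-\pi_F(x)$. Then $r(x)=\pi_R(x-x')$ for every $x'\in F$. Hence $r$ is affine and nonexpansive, $Ar(x)=Ax-b$, and
\begin{equation}\label{r}
r(x+u)=r(x)+u,\qquad \langle u,x-x''\rangle=\langle u,r(x)-r(x'')\rangle
\end{equation}
for all $u\in R$ and $x,x''\in\mathbb{E}$. We also put
$$
Z^*=\{(x,u)\in F\times R \mid -u\in\partial\varphi(x)\},
$$
so that $(x,y)\in W^*$ if and only if $(x,A^\top y)\in Z^*$. We will repeatedly use the identity
\begin{equation}\label{four}
\|z'-z^*\|^2=\|z-z^*\|^2+\|z'-\bar z\|^2-\|z-\bar z\|^2+2\langle z'-z,\bar z-z^*\rangle .
\end{equation}

The next property of products of projections is known; see e.g. \cite{GT}. We include a proof.

\begin{lemma}\label{l1}
Suppose the rows of $A$ have unit length. There exist $q\in(0,1)$ and $C_0$, depending only on $A$, with the following property. If $a_1,\dots,a_t$ is a sequence of rows (repetitions are allowed), $e_0$ lies in their span $S$, and
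$$
\sigma_i=\langle a_i,e_{i-1}\rangle,\qquad e_i=e_{i-1}-\sigma_ia_i ,
$$
then $\|e_t\|\le q\|e_0\|$ and $\sum_i|\sigma_i|\le C_0\|e_0\|$.
\end{lemma}
{\bf Proof.} Let $\kappa$ be the least nonzero distance from a row to the span of a (possibly empty) set of rows. Put $E=\sum_i\sigma_i^2=\|e_0\|^2-\|e_t\|^2$. We show by induction on $n=\dim S$ that $\|e_0\|\le c_n\sqrt E$, where $c_0=0$ and $c_n=c_{n-1}+(1+c_{n-1})/\kappa$.

Let $i$ be the first index for which $a_1,\dots,a_i$ span $S$, and let $S'$ be the span of $a_1,\dots,a_{i-1}$. Write $e_0=e'+e''$ with $e'\in S'$ and $e''\perp S'$. The first $i-1$ steps act only on $e'$. Hence $\|e'\|\le c_{n-1}\sqrt E$ and $\|e_{i-1}-e''\|\le\|e'\|$. The orthogonal complement of $S'$ in $S$ is a line, therefore
$$
\kappa\|e''\|\le|\langle a_i,e''\rangle|\le|\sigma_i|+\|e'\|\le(1+c_{n-1})\sqrt E .
$$
This completes the induction, and any $q\in(0,1)$ with $q^2\ge1-c_d^{-2}$ is suitable.

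For the second bound, suppose it holds with a constant $C'$ for spans of dimension less than $n$. Cut the sequence into successive shortest segments spanning $S$ and a remainder that does not span $S$. Without its last row, each piece has a span of smaller dimension. So a piece starting from a vector $e$ contributes at most $(C'+1)\|e\|$ to $\sum_i|\sigma_i|$. Each full segment multiplies $\|e\|$ by at most $q$. Hence the bound holds in dimension $n$ with the constant $(C'+1)/(1-q)$. \QED

\section{Convergence criterion for the primal-dual method}

The method of \cite{Kon} adapts a scheme of Antipin; see also \cite{CT}.

\medskip\noindent
{\bf Method (PDM).} Starting from $w^0=(x^0,y^0)$, compute $w^k=(x^k,y^k)$ by
\begin{align*}
p^k&=\pi_{Y_{I_k}}[y^{k-1}+\lambda_k(Ax^{k-1}-b)],\\
x^k&=\argmin_{x\in X}\{f(x)+\langle p^k,Ax-b\rangle+\|x-x^{k-1}\|^2/(2\lambda_k)\},\\
y^k&=\pi_{Y_{I_k}}[y^{k-1}+\lambda_k(Ax^{k}-b)].
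\end{align*}

Let $\mathcal{J}$ be the family of sets $J$ such that $I_k=J$ infinitely often. Put
$$
W_\infty=\bigcap_{J\in\mathcal{J}}W_J^*,\qquad I_\circ=\bigcap_{J\in\mathcal{J}}J .
$$
Thus $I_\circ$ consists of the constraints that are eventually always active.

\begin{theorem}\label{t1}
Suppose that (A1) and (A2) hold, and that $\lambda_k\ge\tau$ and $\lambda_k\|A_{I_k}\|\le\sqrt{1-\tau}$ for some $\tau\in(0,1)$. Then:
\begin{description}
\item{(i)} the sequence $\{w^k\}$ of (PDM) converges if and only if $W_\infty\ne\varnothing$, and in this case its limit lies in $W_\infty$;
\item{(ii)} if (A3) holds, then $W_\infty=D^*\times(Y^*\cap Y_{I_\circ})\subseteq W^*$.
\end{description}
\end{theorem}
{\bf Proof.} By construction,
\begin{equation}\label{opt}
\frac{x^{k-1}-x^k}{\lambda_k}-A^\top p^k\in\partial\varphi(x^k),\qquad
\|y^k-p^k\|^2\le(1-\tau)\|x^k-x^{k-1}\|^2 .
\end{equation}
Let $w^*=(x^*,y^*)\in W^*_{I_k}$. Since $p^k-y^*\in Y_{I_k}$, we have
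$$
\lambda_k\langle p^k-y^*,A(x^k-x^*)\rangle=\langle p^k-y^*,y^k-y^{k-1}\rangle .
$$
Monotonicity of $\partial\varphi$ therefore gives $\langle w^k-w^{k-1},(x^k,p^k)-w^*\rangle\le0$. From (\ref{four}) and (\ref{opt}) we obtain
\begin{equation}\label{fej}
\|w^k-w^*\|^2\le\|w^{k-1}-w^*\|^2-\tau\|x^k-x^{k-1}\|^2-\|p^k-y^{k-1}\|^2 .
\end{equation}

Suppose that $w^k-w^{k-1}\to0$, and fix any point $\bar w=(\bar x,\bar y)$. We claim that there are $\delta>0$ and $k'$ such that
\begin{equation}\label{loc}
k\ge k',\ \ \|w^{k-1}-\bar w\|\le\delta\quad\Longrightarrow\quad\bar w\in W^*_{I_k}.
\end{equation}
Otherwise there is a subsequence along which $w^{k-1}\to\bar w$ and $I_k$ equals a fixed set $J$ with $\bar w\notin W_J^*$. Along it, $w^k\to\bar w$, $p^k\to\bar y\in Y_J$, and $\|A_Jx^k-b_J\|\le\|y^k-y^{k-1}\|/\tau\to0$. The graph of $\partial\varphi$ is closed, so (\ref{opt}) gives $\bar w\in W_J^*$, a contradiction.

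If $w^k\to\bar w$, then (\ref{loc}) shows that $\bar w\in W_\infty$. Conversely, let $w^*\in W_\infty$. Then (\ref{fej}) holds for all large $k$, so $\{w^k\}$ is bounded and $w^k-w^{k-1}\to0$. Let $\bar w$ be a limit point, and take $k\geq k'$ with $\|w^{k-1}-\bar w\|\le\delta$. By (\ref{loc}), (\ref{fej}) and induction, the distance to $\bar w$ does not increase from this iteration on. Hence $w^k\to\bar w$, which proves (i).

By (\ref{W}), $W_\infty$ consists of the pairs in $F_{I_\infty}\times Y_{I_\circ}$ with $-A^\top y\in\partial\varphi(x)$. This gives (ii). \QED

The hypotheses of each of Theorems 1--3 in \cite{Kon} imply $W_\infty\neq\varnothing$. So the whole sequence converges in all those cases, without the additional conditions imposed there and with a stepsize bound larger by the factor $\sqrt2$. If some minimizer of $f$ over $X$ lies in $F$, as in consistent feasibility problems, then $0\in Y^*$ and (A3) alone suffices.

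The criterion also shows the limitation of (PDM): it needs a multiplier supported on the permanent constraints. Without one, the primal iterates can fail too. Take $X=\mathbb{R}$, $f(x)=(x-1)^2/2$, and two copies of the equation $x=0$ that are active in turn. Every $I_k$ is basic. For $\lambda_k=\lambda\in(0,1)$ and $y^0=0$ we get $x^k=(1-\lambda)x^{k-1}+\lambda/(1+\lambda)$. Thus $x^k$ tends to the infeasible point $1/(1+\lambda)$.

\section{Primal-dual method for arbitrary switching}

From now on the rows of $A$ have unit length. This is no restriction, since a row can be normalized when it is supplied and zero rows can be ignored.

The new method divides the iterations into consecutive {\em stages} $j=1,2,\dots$. It approximates $r(v)$ by Kaczmarz projections onto the active equations. The difficulty is to decide when to stop projecting. Small active residuals say nothing about the absent equations, and waiting for a particular equation may take forever. We therefore apply the same projections to a {\em probe} vector, built so that eventually only a basic set of rows can make it small.

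\medskip\noindent
{\bf Probe rule.} Start with $H=0\in\mathbb{E}$ and $t=0$. Whenever a row $a$ is active for the first time within the current stage, set $t:=t+1$ and then $H:=H+t!\,a$. Denote by $h^j$ the value of $H$ at the beginning of stage $j$.

\medskip\noindent
{\bf Procedure $P_j(v)$.} Set $v'=v$ and $y=0$, and perform $j$ rounds. A round begins with $h:=h^j$ and uses the next iterations one by one. At iteration $k$, for each active scalar equation $\langle a,x\rangle=\beta$ in turn, set
$$
\sigma:=\langle a,v'\rangle-\beta,\qquad v':=v'-\sigma a,\qquad h:=h-\langle a,h\rangle a,
$$
and add $\sigma$ to the coordinate of $y$ that corresponds to this equation. The round ends after the first of its iterations that leaves $\|h\|\le1$. After the last round, return $\tilde r_j(v)=v-v'$ and $\tilde y_j(v)=y$.
\medskip

The result depends on the time of the call, which we omit from the notation. We always have $\tilde r_j(v)=A^\top\tilde y_j(v)\in R$. In the following description, lower indices number the points within one stage.

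\medskip\noindent
{\bf Method (RPDM).}
{\em Step 0:} Choose $x^0\in X$. Set $z^1=(x^0,0)\in\mathbb{E}\times R$ and $\ell=j=1$.

{\em Step 1:} Set $z_0=(x_0,u_0)=z^j$, $p_0=u_0$, $T=2^j$, $\Lambda=T/4$, $\gamma_s=2+2s/T$, and $\alpha_s=s/\gamma_s$.

{\em Step 2:} For $s=1,\dots,T$ compute
\begin{align*}
\tilde x_s&=\frac1s\Big(x_{s-1}+\sum_{i=1}^{s-1}x_i\Big),\qquad
p_s=p_{s-1}+\alpha_s\,\tilde r_\ell\Big(\tilde x_s+\frac{u_0-p_{s-1}}{\alpha_s}\Big),\\
x_s&=\argmin_{x\in X}\Big\{f(x)+\langle p_s,x\rangle+\frac{\gamma_{s-1}}2\|x-x_{s-1}\|^2+\frac1T\|x-x_0\|^2\Big\},\\
g_s&=\gamma_{s-1}(x_{s-1}-x_0)-\gamma_s(x_s-x_0)-p_s .
\end{align*}

{\em Step 3:} Let $\bar x,\bar p,\bar g$ be the means of $x_s,p_s,g_s$ over $s=1,\dots,T$. Call $P_j$ once at $v=\bar x+u_0/\Lambda$, and set
\begin{gather*}
\bar y=\Lambda\tilde y_j(v),\qquad u^+=\Lambda\tilde r_j(v),\qquad z^+=(x_T,u^+),\\
\bar z=(\bar x,\bar p),\qquad
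\varepsilon=\frac1T\sum_{s=1}^T\langle g_s,x_s\rangle-\langle\bar g,\bar x\rangle .
\end{gather*}

{\em Step 4:} If
\begin{equation}\label{test}
\|z^+-\bar z\|^2+2\Lambda\varepsilon\le\tfrac12\|\bar z-z_0\|^2+j^{-2},
\end{equation}
{\em accept} the stage and set $z^{j+1}=z^+$. Otherwise {\em reject} it and set $z^{j+1}=z^j$ and $\ell=j$. Increase $j$ by one and go to Step 1.
\medskip

The output $w^k=(x^k,y^k)$ after iteration $k$ is the pair $(\bar x,\bar y)$ of the last accepted stage, or $(x^0,0)$ if there is none. Each iteration needs one pass over the active rows, at most one proximal step, and a bounded number of vector operations. All the sums are accumulated on the fly, and only the probes $H$, $h^j$ and $h^\ell$ are kept. So the storage is a fixed number of primal and dual vectors, a few scalars, and one bit per row.

We say that a call has {\em accuracy} $\theta$ if its result $\tilde r$ satisfies $\|\tilde r-r(v)\|\le\theta\|r(v)\|$.

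\begin{lemma}\label{l2}
Suppose that (A1)--(A3) hold. Then:
\begin{description}
\item{(i)} every round is finite, and a round of $P_j$ contains at most $C_1j^2$ disjoint windows, where $C_1$ depends only on $A$;
\item{(ii)} every call satisfies $\|\tilde y_j(v)\|\le C_0\|r(v)\|$;
\item{(iii)} there is $j_0$ such that every call of $P_j$ with $j\ge j_0$ has accuracy $q^j$.
\end{description}
\end{lemma}
{\bf Proof.} We have $h^j\in R$ and $\|h^j\|\le\sum_{t=1}^{\nu j}t!\le2(\nu j)!$. Within a round, $\|h\|$ does not increase, and by Lemma \ref{l1} each window multiplies it by at most $q$. This gives (i). In particular, there are infinitely many stages.

In a projection step, $\sigma=\langle a,r(v')\rangle$, and $r(v')$ is replaced by $r(v')-\sigma a$. Thus $r(v')$ follows the recursion of Lemma \ref{l1}. Applying that lemma to the component of $r(v)$ in the span of the rows used, we get (ii).

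Fix a non-basic set $J$. Let $t_j$ be the largest value of the counter $t$, before stage $j$, at which the row added to $H$ was outside $R_J$. By (A3), some row outside $R_J$ is active in infinitely many stages. Hence $t_j$ is defined for large $j$ and $t_j\to\infty$. The later terms of $h^j$ belong to $R_J$. With $\kappa$ as in the proof of Lemma \ref{l1}, it follows that
$$
\dist(h^j,R_J)\ge\kappa\,t_j!-\sum_{t=1}^{t_j-1}t!\ge(\kappa t_j-2)(t_j-1)!\to\infty .
$$
There are finitely many sets $J$. So there is $j_0$ such that $\dist(h^j,R_J)>1$ for all $j\ge j_0$ and all non-basic $J$.

Now let $J$ be the union of the sets $I_k$ in a round of $P_j$, $j\geq j_0$. At its end, $h^j-h\in R_J$ and $\|h\|\le1$, so $J$ is basic. By Lemma \ref{l1}, the round multiplies $\|r(v')\|$ by at most $q$. At the end of the call, $r(v)-\tilde r_j(v)=r(v')$, which gives (iii). \QED

The index $j_0$ and the factor $q$ are unknown to the method. The next proposition shows that a fixed accuracy is enough in Step 2, and test (\ref{test}) will take the place of the missing information. For the analysis only, we introduce
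$$
u_s=u_0+\frac1{\gamma_s}\sum_{i=1}^sr(x_i),\qquad z_s=(x_s,u_s).
$$
By induction over the stages, all the vectors $u_s$ and $p_s$ lie in $R$.

\begin{proposition}\label{p1}
Suppose that (A1)--(A3) hold, and consider any stage.
\begin{description}
\item{(i)} We have $\varepsilon\ge0$ and
\begin{gather}
f(x)\ge f(\bar x)+\langle\bar g,x-\bar x\rangle-\varepsilon\quad\forall x\in X,\label{sub}\\
z_T-z_0=\Lambda\big(-\bar g-\bar p,\ r(\bar x)\big).\label{step}
\end{gather}
For every $z^*=(x^*,u^*)\in Z^*$, the number $\Gamma=f(\bar x)-f^*+\langle u^*,r(\bar x)\rangle$ is nonnegative and
\begin{equation}\label{gap}
\langle z_T-z_0,\bar z-z^*\rangle\le\Lambda(\varepsilon-\Gamma).
\end{equation}
\item{(ii)} If all the calls in Step 2 have accuracy $1/6$, then
\begin{equation}\label{hpe}
\|z_T-\bar z\|^2+2\Lambda\varepsilon\le\tfrac12\|\bar z-z_0\|^2 .
\end{equation}
\end{description}
\end{proposition}
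{\bf Proof.} Since $\gamma_s-\gamma_{s-1}=2/T$, the optimality condition for $x_s$ reads $g_s\in\partial\varphi(x_s)$. Averaging the subgradient inequalities and using convexity of $f$, we get (\ref{sub}). Taking $x=\bar x$ gives $\varepsilon\ge0$. For $v_s=(g_s+p_s,-r(x_s))$ we have
\begin{equation}\label{rec}
\gamma_s(z_s-z_0)=\gamma_{s-1}(z_{s-1}-z_0)-v_s .
\end{equation}
Hence $\sum_sv_s=-4(z_T-z_0)$, which is (\ref{step}). By (\ref{r}), $\langle u,\bar x-x^*\rangle=\langle u,r(\bar x)\rangle$ for $u\in R$. Thus $\Gamma\ge0$ follows from $-u^*\in\partial\varphi(x^*)$. Also, the left-hand side of (\ref{gap}) equals
$$
\Lambda\big(\langle\bar g,x^*-\bar x\rangle-\langle u^*,r(\bar x)\rangle\big),
$$
so (\ref{sub}) gives (\ref{gap}). This proves (i).

For (ii), put $\hat p_s=u_0+\alpha_sr(\tilde x_s)$. Since $r$ is affine,
$$
\|u_s-\hat p_s\|=\gamma_s^{-1}\|r(x_s)-r(x_{s-1})\|\le\tfrac12\|x_s-x_{s-1}\| .
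$$
By (\ref{r}), the exact value of $r$ at the argument of the $s$-th call is $(\hat p_s-p_{s-1})/\alpha_s$. Therefore $\|p_s-\hat p_s\|\le\frac16\|\hat p_s-p_{s-1}\|$, which implies $\|p_s-\hat p_s\|\le\frac15\|p_s-p_{s-1}\|$. It follows that
$$
\|p_s-u_s\|\le\tfrac12\|x_s-x_{s-1}\|+\tfrac15\|p_s-u_{s-1}\|+\tfrac15\|p_{s-1}-u_{s-1}\| .
$$
Define $S_1,S_2,S_3\geq 0$ by
$$
S_1^2=\sum_{s=1}^T\|p_s-u_s\|^2,\quad S_2^2=\sum_{s=1}^T\|x_s-x_{s-1}\|^2,\quad
S_3^2=\sum_{s=1}^T\|p_s-u_{s-1}\|^2 .
$$
Since $p_0=u_0$, Minkowski's inequality gives $S_1\le\frac12S_2+\frac15S_3+\frac15S_1$. Hence
\begin{equation}\label{S}
S_1^2\le\big(\tfrac58S_2+\tfrac14S_3\big)^2\le\tfrac{29}{64}(S_2^2+S_3^2).
\end{equation}

Let $\zeta_s=(x_s,p_s)$. Expanding the squares about $z_0$ and using (\ref{rec}), we obtain
\begin{multline}\label{id}
2\langle v_s,\zeta_s-z_0\rangle+\tfrac2T\|\zeta_s-z_0\|^2+\gamma_s\|z_s-z_0\|^2-\gamma_{s-1}\|z_{s-1}-z_0\|^2\\
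=\gamma_s\|\zeta_s-z_s\|^2-\gamma_{s-1}\|\zeta_s-z_{s-1}\|^2 .
\end{multline}
As $2\le\gamma_s\le4$, the sum of the right-hand sides is at most $4S_1^2-2(S_2^2+S_3^2)$, which is nonpositive by (\ref{S}). Next, (\ref{r}) gives
$$
\sum_s\langle v_s,\zeta_s-\bar z\rangle
=T\varepsilon+\sum_s\big\langle p_s-\bar p,\ x_s-\bar x-r(x_s)+r(\bar x)\big\rangle=T\varepsilon .
$$
Summing (\ref{id}) and using convexity of the squared norm, we get
$$
2T\varepsilon-8\langle z_T-z_0,\bar z-z_0\rangle+2\|\bar z-z_0\|^2+4\|z_T-z_0\|^2\le0 .
$$
After division by $4$ this is (\ref{hpe}). \QED

We can now prove the main result.

\begin{theorem}\label{t2}
Suppose that (A1)--(A3) hold. Then the outputs $w^k=(x^k,y^k)$ of (RPDM) have the following properties:
\begin{description}
\item{(i)} there is $(x^*,y^*)\in W^*$ such that $x^k\to x^*$ and $A^\top y^k\to A^\top y^*$;
\item{(ii)} the sequence $\{w^k\}$ is bounded, and all its limit points lie in $W^*$;
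\item{(iii)} $x^k\in X$ and
$$
|f(x^k)-f^*|+\|Ax^k-b\|=o\big(1/N(k)\big)\quad\mbox{as }k\to\infty .
$$
\end{description}
\end{theorem}
{\bf Proof.} Fix any $z^*=(x^*,u^*)\in Z^*$. Quantities without a stage index refer to stage $j$. Put
$$
\delta_j=\|z^j-z^*\|,\qquad\rho_j=\|\bar z-z^j\|,\qquad e_j=z^+-z_T=(0,u^+-u_T).
$$
Since $u_T=\Lambda r(\bar x+u_0/\Lambda)$, Lemma \ref{l2} gives, for all large $j$,
\begin{equation}\label{err}
\|e_j\|\le q^j\|u_T\|\le2q^j\|u^+\|,\qquad\|\bar y\|\le C_0\|u_T\| .
\end{equation}

{\em (a) The sequence $\{\delta_j\}$ converges.} Let a stage with large $j$ be accepted. By (\ref{test}), $\|z^+-\bar z\|\le\rho_j+1$, so $\|u^+\|\le\|z^*\|+\delta_j+2\rho_j+1$. Together with (\ref{err}) this yields
$$
2\|e_j\|\,\|\bar z-z^*\|\le C_2q^j(1+\delta_j^2+\rho_j^2),
$$
where $C_2$ depends only on $z^*$. Apply (\ref{four}) with $z'=z^+$ and $z=z^j$, and then use (\ref{gap}) and (\ref{test}). When $C_2q^j\le1/4$, we obtain
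$$
\delta_{j+1}^2+\tfrac14\rho_j^2+2\Lambda\Gamma\le(1+C_2q^j)\delta_j^2+C_2q^j+j^{-2}.
$$
At a rejected stage, $\delta_{j+1}=\delta_j$. The series $\sum q^j$ and $\sum j^{-2}$ converge. Hence $\{\delta_j\}$ is bounded and convergent, and
\begin{equation}\label{sum}
\sum_{j\ {\rm accepted}}(\rho_j^2+\Lambda\Gamma)<\infty .
\end{equation}
No accuracy in Step 2 was needed for this.

{\em (b) Only finitely many stages are rejected.} Consider the stages at which all the calls in Step 2 have accuracy $1/6$. For them, (\ref{four}), (\ref{gap}) and (\ref{hpe}) give
\begin{equation}\label{bd}
\|z_T-z^*\|^2+\tfrac12\rho_j^2\le\delta_j^2 .
\end{equation}
Since $\{\delta_j\}$ is bounded, $z_T$ and $\bar z$ are bounded uniformly over these stages. By (\ref{err}),
$$
\|z^+-\bar z\|^2\le\|z_T-\bar z\|^2+O(q^j).
$$
So (\ref{hpe}) implies (\ref{test}) at each such stage with $j$ large enough.

If there were infinitely many rejections, then $\ell\to\infty$, and eventually $\ell\ge j_0$ and $q^\ell\le1/6$. By Lemma \ref{l2} (iii), all the late stages would then be accepted, a contradiction. In particular, $\ell$ is eventually constant.

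{\em (c) Convergence.} Now (\ref{sum}) gives $\rho_j\to0$ and $\Lambda\Gamma\to0$. By (\ref{test}), $z^+-\bar z\to0$ and $\Lambda\varepsilon\to0$, and by (\ref{err}), $e_j\to0$. Thus $z_T-z^j\to0$, which by (\ref{step}) means that
\begin{equation}\label{res}
\Lambda(\bar g+\bar p)\to0,\qquad\Lambda r(\bar x)\to0 .
\end{equation}
Let $(x',u')\in X\times R$ be a limit point of $\{z^j\}$. Along the corresponding subsequence, $\bar x\to x'$, $\bar p\to u'$ and $\bar g\to-u'$. From (\ref{res}) and (\ref{sub}) we get $x'\in F$ and $-u'\in\partial\varphi(x')$. So $(x',u')\in Z^*$. Applying (a) to this point, we conclude that the whole sequence $\{z^j\}$ converges to it.

Hence $\bar x\to x'$ and $A^\top\bar y=u^+\to u'$, which is (i). The vectors $\bar y$ are bounded by (\ref{err}), and (ii) follows. Moreover, $|f(\bar x)-f^*|\le\Gamma+\|u^*\|\,\|r(\bar x)\|$ and $A\bar x-b=Ar(\bar x)$. Therefore
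\begin{equation}\label{rate}
|f(\bar x)-f^*|+\|A\bar x-b\|=o(2^{-j}).
\end{equation}

{\em (d) Counting windows.} A window either lies inside one round or contains the last iteration of some round. Stage $i$ consists of $2^i\ell$ rounds of $P_\ell$ and $i$ rounds of $P_i$, and $\ell$ is bounded. If iteration $k$ belongs to stage $j$, Lemma \ref{l2} (i) thus gives
$$
N(k)\le\sum_{i=1}^jO(2^i+i^3)=O(2^j).
$$
For large $k$, the output $w^k$ comes from stage $j-1$ or $j$. So (iii) follows from (\ref{rate}). \QED

Under the hypothesis of \cite[Theorem 2]{Kon} we have $N(k)=k$, and the rate is $o(1/k)$. The same rate holds whenever all intervals of some fixed, possibly unknown, length are windows. We do not assert convergence of the component of $y^k$ in $\ker A^\top$. This component is bounded and does not affect the Lagrange function. The estimate in (iii) is asymptotic for each fixed problem and sequence $\{I_k\}$, so it is consistent with worst-case lower bounds of order $1/k$ such as that in \cite{KBGF}.

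The analysis assumes exact arithmetic, and the factorial weights serve only to make the method deterministic. One may instead take $h^j=j\sum_a\omega_aa$, where the sum is over the rows met before stage $j$ and the $\omega_a$ are fixed independent Gaussian numbers. By (A3), the sum is eventually constant, and almost surely it lies outside all the proper subspaces $R_J$ of $R$. Then $\dist(h^j,R_J)\to\infty$ and $\|h^j\|=O(j)$, so Lemma \ref{l2} and Theorem \ref{t2} hold with probability one.

\section{Primal-dual method for multi-agent problems}

Suppose that $m\ge2$ agents have to minimize $\sum_if_i(v)$ over $\bigcap_iX_i\subseteq\mathbb{R}^n$, and that agent $i$ knows only $f_i$, $X_i$, its own label and $m$. As in \cite{Kon}, we write this problem in the form (\ref{P}) with
$$
x=(x_{(1)},\dots,x_{(m)}),\qquad f(x)=\sum_{i=1}^mf_i(x_{(i)}),\qquad X=X_1\times\dots\times X_m ,
$$
and one block of equations $(x_{(i)}-x_{(i')})/\sqrt2=0$ for each possible link $\{i,i'\}$. An index set is basic exactly when its graph is connected. So (A3) means that the links which are active infinitely often form a connected graph.

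The projection for a link replaces two blocks of $v'$ by their mean, and the proximal steps are separable. Only the probes and test (\ref{test}) need global information, and here both can be removed.

\medskip\noindent
{\bf Method (RPDMI).} The agents run (RPDM) without probes and accept every stage. They use $2m^2$ rounds for each call in Step 2 and $j$ rounds for the call in Step 3. The rounds are numbered consecutively through the whole run. Agent $i$ keeps its round number $t_i$ and a set $M_i$ of labels, initially $t_i=1$ and $M_i=\{i\}$. To {\em close} a round, it performs its own block of any computations prescribed before the next round, increases $t_i$ by one, and resets $M_i=\{i\}$.

The active links $\{i,i'\}$ are handled one after another, as follows.

{\em Rule 1:} If $t_i\ne t_{i'}$, the agent with the smaller number closes its round.

{\em Rule 2:} The two agents average their blocks of $v'$, and the one with the smaller label records the increment of $y$. They replace $M_i$ and $M_{i'}$ by their union.

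{\em Rule 3:} If this union has $m$ elements, both agents close their round.

\begin{corollary}
Suppose that (A1)--(A3) hold. In (RPDMI), all the agents have completed stage $j$ once $N(k)\ge10m^32^j$. The stage outputs $(\bar x,\bar y)$ are bounded, the pairs $(\bar x,A^\top\bar y)$ converge to a point of $Z^*$, and (\ref{rate}) holds.
\end{corollary}
{\bf Proof.} Each member of $M_i$ has entered round $t_i$ and is joined to $i$ by links handled in that round. The largest round number can increase only by Rule 3. By induction, the round numbers differ by at most one, every averaging is between agents in the same round, and the links of each completed round form a connected graph. Thus each round is a product of projections whose rows span $R$.

Let $t$ be the largest round number at some moment, and suppose it does not increase. Each window brings a new agent into round $t$ until all are there. After that, each window passes every label to a new agent until all have it. Within $2(m-1)$ windows Rule 3 must therefore apply in round $t$, a contradiction. It follows that all the agents have closed round $t$ after $2(m-1)(t+1)$ windows. The first $j$ stages have fewer than $5m^22^j$ rounds, which gives the first assertion.

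To estimate the accuracy, we use an argument from \cite{NOOT}. Fix a round and one of the $n$ coordinates. Number the agents so that their initial values satisfy $\xi_1\le\dots\le\xi_m$. For $c<m$, consider the first averaging between the group $\{1,\dots,c\}$ and its complement. Before it, the values in the group are at most $\xi_c$, and the others are at least $\xi_{c+1}$. If one averaging is the first for several $c$, the difference of its two values is at least the sum of the corresponding gaps. An averaging decreases the sum of squared deviations from the mean by half the squared difference. So the decrease over the round is at least
$$
\tfrac12\sum_{c<m}(\xi_{c+1}-\xi_c)^2\ge(\xi_m-\xi_1)^2/(2m).
$$
The initial sum is at most $m(\xi_m-\xi_1)^2/4$. Hence a round multiplies $\|r(v')\|^2$ by at most $1-2/m^2$, and the calls in Step 2 have accuracy $\exp(-2)<1/6$.

Consequently (\ref{hpe}) and (\ref{bd}) hold at every stage, and (\ref{err}) follows from Lemma \ref{l1}. They give $\delta_{j+1}\le\delta_j+q^j(\|z^*\|+\delta_j)$, so $\{\delta_j\}$ is bounded. As in part (b) of the proof of Theorem \ref{t2}, inequality (\ref{test}) then holds for all large $j$, although it is not checked. Parts (a) and (c) of that proof give the remaining assertions. \QED

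We finish with the origins of the tools used above. The local argument in Theorem \ref{t1} is of the kind used for products of paracontractions in \cite{EKN}. Test (\ref{test}) is the hybrid proximal extragradient criterion of Solodov and Svaiter \cite{SS} with an added tolerance, and first-order inner solvers for such criteria appear in \cite{HM}. Step 2 is a regularized predictor-corrector scheme \cite{CT} written in dual averaging form \cite{Nes}. Its multipliers are expressed through primal averages, as in \cite{Mal}. Approximate projections inside a primal-dual method are used in \cite{AH}, with a growing number of communication steps. Our warm start, which permits a fixed accuracy, is close to the error feedback in \cite{KBGF}. Rules 1--3 form a synchronizer in the spirit of \cite{Awe}. For a fixed operator, residual rates $o(1/k)$ are known; see \cite{BN}. To our knowledge, the new elements are the probe rule, the criterion of Theorem \ref{t1}, and the convergence and rate of Theorem \ref{t2} under (A3) alone.

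\end{document}
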